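# The Sharp Cost of Fast Approximate Controls for Heat Equations with Memory, and the Accuracy of Adapted Controls under Fractional Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a heat equation with a $C^1$ convolution memory on a smooth bounded domain or a compact connected manifold, controlled from any nonempty open set $\omega$. We prove that, as the control time $s$ tends to $0$, controls of norm at most $e^{a/s}$ approximate precisely the part of a fixed target that lies within distance $\sqrt{8a/\pi}$ of $\omega$. We then add Lipschitz neutral and drift terms with strictly positive delays, and an additive fractional noise with any Hurst parameter $H\in(0,1)$. Under mild regularity assumptions on the coefficients and the data, the least mean-square terminal error of adapted controls with mean energy at most $\mathcal E$ is
$$\Big(C_H\int \operatorname{dist}(\xi,\omega)^{4H}q(\xi)\,d\xi+o(1)\Big)(\log\mathcal E)^{-2H}\qquad(\mathcal E\to\infty).$$
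Here $q$ is the intensity of the noise at the final time, and $C_H$ is explicit.

## 1. Introduction

The controllability of neutral equations driven by a fractional Brownian motion (fBm) was studied for $H>1/2$ by Ahmed (2015) and Lakhel (2016), among others. Boufoussi and Mouchtabih (2018) considered integro-differential equations with $H<1/2$, with the heat equation with memory as their model case. Their argument assumes that the control operator is invertible, and their control uses the noise on the whole time interval. However, for the heat equation with memory this operator is not onto (see Lemma 1), and an actual controller does not know the future. This leaves a quantitative question: how close to the target can an adapted control of given energy bring the state?

Noise entering at time $T-s$ must be compensated within time $s$, so the answer depends on the cost of fast deterministic controls. For null controls of the classical heat equation, this cost has been studied extensively. Miller (2004) obtained the lower bound $\exp((\bar d^{\,2}/4+o(1))/s)$, where $\bar d$ is the largest distance to the control region. Related obstructions are studied by Boulard, Hayat and Trélat (2026). On an interval, Dardé and Ervedoza (2019) proved an upper bound with the constant $\Gamma(1/4)^4/(8\pi^3)$, which Lissy recently showed to be optimal. See Glass (2026) for an account, and for the cost of exactly reaching attainable states. In higher dimension, Laurent and Léautaud (2021) showed that the exponential rate cannot be bounded by a universal multiple of $\bar d^{\,2}$.

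For approximate controls of fixed accuracy, Fernández-Cara and Zuazua (2000) and Phung (2004) give bounds of the form $e^{C/s}$ with an unspecified constant. With memory, qualitative approximate controllability is known from Halanay and Pandolfi (2015). We know of no earlier determination of the sharp constant, even on an interval and without memory.

We show that, unlike the cost of null controls, this cost obeys a universal geometric law. To approximate a fixed target that extends to distance $d$ from the control region, one needs controls of norm $\exp(\pi d^2/(8s))$ on the logarithmic scale, when first the time and then the tolerance tend to zero (Theorem 4). The constant is $\pi/8$, and not the value $1/4$ suggested by the heat kernel.

We apply this law to the system
$$
\begin{cases}
dy(t)=\Big[Ay(t)+\displaystyle\int_0^t b(t-r)Ay(r)\,dr+f\big(t,x(t-\tau_2(t))\big)+Lu(t)\Big]dt+\sigma(t)\,dB^H(t),\\[2mm]
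y(t)=x(t)+g\big(t,x(t-\tau_1(t))\big),\qquad 0\le t\le T,\\[1mm]
x(t)=\varphi(t),\qquad -\tau\le t\le 0.
\end{cases}\tag{1}
$$
Here $A$ is the Dirichlet Laplacian, and $L$ extends functions on $\omega$ by zero. Theorem 7 proves the formula in the abstract and identifies the terminal error of every asymptotically optimal control.

No smallness is required of $f$ or $g$, and $\sigma$ need not take values in $D(A)$. We do assume that the delays are strictly positive, that $\sigma$ is Hölder continuous, and that $\varphi$, $g$ and the target respect a Sobolev regularity of order greater than $H$. If the noise at time $T$ is supported in $\overline\omega$, the leading constant vanishes and we obtain only $o((\log\mathcal E)^{-2H})$.

Section 2 contains the background on fBm and resolvent operators, and a lemma on entire functions. The two theorems are proved in Section 3, and Section 4 gives an example.

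## 2. Preliminaries

The letter $C$ denotes a constant that may change from line to line.

Let $Y$ be a real separable Hilbert space with orthonormal basis $(e_n)$. Let $B^H=\sum_n\beta_n^He_n$ be a cylindrical fBm on $Y$, with $H\in(0,1)$. A covariance operator $Q$ is included by replacing $\sigma$ with $\sigma Q^{1/2}$.

There is a cylindrical Wiener process $\beta$ that generates the same completed filtration $(\mathcal F_t)$ and satisfies $B^H(t)=\int_0^tK(t,r)\,d\beta(r)$, where
$$
K(t,r)=c_H\Big[\big(\tfrac tr\big)^{H-\frac12}(t-r)^{H-\frac12}-\big(H-\tfrac12\big)r^{\frac12-H}\int_r^tv^{H-\frac32}(v-r)^{H-\frac12}dv\Big],\tag{2}
$$
$$c_H^2=\frac{2H\,\Gamma(\frac32-H)}{\Gamma(H+\frac12)\,\Gamma(2-2H)}.$$
See Norros, Valkeila and Virtamo (1999) and Nualart (2006). Formula (2) gives $\partial_tK(t,r)=c_H(H-\frac12)(t/r)^{H-1/2}(t-r)^{H-3/2}$ and
$$
|K(t,r)|+(t-r)|\partial_tK(t,r)|\le C\big(\tfrac tr\big)^{|H-\frac12|}(t-r)^{H-\frac12},\qquad \lim_{s\to0}s^{\frac12-H}K(T,T-s)=c_H.\tag{3}
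$$
The Wiener integral of a deterministic function $\Phi$ with Hilbert–Schmidt values is $\int_0^t\Phi\,dB^H=\int_0^tK_t^*\Phi\,d\beta$, where
$$
(K_t^*\Phi)(r)=K(t,r)\Phi(r)+\int_r^t\big(\Phi(v)-\Phi(r)\big)\partial_vK(v,r)\,dv.\tag{4}
$$

Let $\mathcal O$ be the interior of a smooth compact connected Riemannian manifold, with or without boundary. The main example is a smooth bounded domain of $\mathbb R^n$. Let $\omega\subset\mathcal O$ be open and nonempty. Put $X=L^2(\mathcal O)$ and $U=L^2(\omega)$, and let $A$ be the Laplacian, with Dirichlet conditions if there is a boundary. We write
$$S(t)=e^{tA},\qquad \Lambda=(-A)^{1/2},\qquad X_\alpha=D\big((I-A)^{\alpha/2}\big).$$
The norm of $X_\alpha$ is $\|\cdot\|_\alpha$, and the Hilbert–Schmidt norm of operators from $Y$ to $X_\alpha$ is $|\cdot|_\alpha$. We omit the index when $\alpha=0$.

Let $d_\omega(\xi)$ be the infimum of the lengths of paths in $\mathcal O$ from $\xi$ to $\omega$. For $\rho>0$ set
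$$P_\rho h=1_{\{d_\omega>\rho\}}\,h.$$
We have $|\nabla d_\omega|=1$ a.e. on $\{d_\omega>0\}$, whereas the gradient of a Lipschitz function vanishes a.e. on each level set. Hence $\{d_\omega=\rho\}$ is a null set, and $\rho\mapsto P_\rho$ is strongly continuous on $(0,\infty)$.

We use three classical facts.

**(F1) Finite speed of propagation** (Taylor, 2011). If $\psi\in C_c^\infty(\mathcal O)$ and $|r|<\min_{\operatorname{supp}\psi}d_\omega$, then $\cos(r\Lambda)\psi=0$ on $\omega$.

**(F2) Unique continuation** (Holmgren–John in the Euclidean case, Tataru (1995) in general; see Laurent and Léautaud (2023), Section 3.5). Let $w\in C(\mathbb R;X_1)\cap C^1(\mathbb R;X)$ solve the wave equation and vanish on $(-\rho,\rho)\times\omega$. Then $w=0$ on $\{(r,\xi):|r|+d_\omega(\xi)<\rho\}$.

**(F3) Cost of null controls** (Fursikov and Imanuvilov, 1996; Miller, 2010). There is $C_0$ such that, for all $s\in(0,T]$ and $z\in X$, some $v\in L^2(0,s;U)$ satisfies
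$$\int_0^sS(t)Lv(t)\,dt=S(s)z,\qquad \|v\|\le C_0e^{C_0/s}\|z\|.$$

We make the following assumptions on the memory and the noise.

- **(H.1)** $b\in C^1([0,T];\mathbb R)$.
- **(H.2)** Each $\sigma(t):Y\to X$ is Hilbert–Schmidt, and $|\sigma(t)-\sigma(r)|\le C|t-r|^\gamma$ for some $\gamma>\max(0,\frac12-H)$.

Let $R(t)$ be the resolvent operator of $v'=Av+b*Av$, in the sense of Grimmer (1982). It multiplies an eigenfunction of $-A$ with eigenvalue $\lambda$ by the solution of
$$R_\lambda'=-\lambda(R_\lambda+b*R_\lambda),\qquad R_\lambda(0)=1.$$
On $\mathcal U_s=L^2(0,s;U)$ define
$$W_sv=\int_0^sR(t)Lv(t)\,dt,\qquad W_s^0v=\int_0^sS(t)Lv(t)\,dt.$$
Thus $W_sv$ is the state reached from rest at time $s$ with the control $v(s-\cdot)$. For $s<s'$ we regard $\mathcal U_s$ as a subspace of $\mathcal U_{s'}$, by extending functions by zero.

The next proof represents $R$ by subordination, an idea found in Prüss (1993, Section 4) and Wang, Zhang and Zuazua (2022).

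**Lemma 1.** *Assume (H.1). For $0\le\alpha<1$ and $0<t\le t+\eta\le T$,*
$$
\|R(t)\|_{\mathcal L(X,X_\alpha)}\le Ct^{-\alpha/2},\qquad \|R(t+\eta)-R(t)\|_{\mathcal L(X,X_\alpha)}\le C\eta^{1/2}t^{-(1+\alpha)/2}.\tag{5}
$$
*In particular, $W_T$ maps into $X_{1/2}$ and is not onto. Moreover, for $0<s\le T$ there are operators $J_s$ on $\mathcal U_s$ such that*
$$W_s=W_s^0J_s,\qquad\|J_s-I\|\le Cs.\tag{6}$$

**Proof.** Extend $b$ to a $C^1$ function with compact support in $[0,\infty)$. Let $c$ solve $c+b+c*b=0$. Then $c\in C^1$, $c(0)=-b(0)$, and $c$ and $c'$ grow at most exponentially. For large $z$, the Laplace transform of $R_\lambda$ is
$$
\widehat R_\lambda(z)=\frac1{z+\lambda(1+\hat b)}=\frac{1+\hat c}{z+\lambda-b(0)+\widehat{c'}}=\int_0^\infty e^{-r(z+\lambda-b(0))}(1+\hat c)\,e^{-r\widehat{c'}}\,dr.\tag{7}
$$
We have $(1+\hat c)e^{-r\widehat{c'}}=1+\hat p_r$, where
$$p_r=c+\sum_{n\ge1}\frac{(-r)^n}{n!}\big((c')^{*n}+c*(c')^{*n}\big).$$
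Since $|(c')^{*n}(t)|\le C^nt^{n-1}/(n-1)!$ on $[0,T]$, the function $p_r(t)$ is continuous on $[0,T]^2$. Inverting the transform gives
$$R(t)=e^{b(0)t}S(t)+\int_0^te^{b(0)r}p_r(t-r)S(r)\,dr.$$
So $R$ is bounded and strongly continuous on $[0,T]$. Fubini's theorem gives (6), with
$$(J_sv)(r)=e^{b(0)r}\Big(v(r)+\int_r^sp_r(t-r)v(t)\,dt\Big).$$

The second equality in (7) also gives
$$R(t)=S(t)+\int_0^tS(t-r)F(r)\,dr,\qquad F=cI+b(0)R-c'*R,$$
and $F$ is bounded in $\mathcal L(X)$. By the spectral theorem, $S$ satisfies (5). Therefore the integral is bounded in $\mathcal L(X,X_\alpha)$, and its increment is at most
$$C\eta^{1-\alpha/2}+C\eta^{1/2}\int_0^tr^{-(1+\alpha)/2}dr\le C\eta^{1/2}.$$
This proves (5). ∎

Put $k(t,r)=K_t^*\big(R(t-\cdot)\sigma\big)(r)$ for $0<r<t$, and $k_s=k(T,T-s)$.

**Lemma 2.** *Assume (H.1) and (H.2). For $0\le\alpha<1$,*
$$
|k(t,r)|_\alpha\le C\big(\tfrac tr\big)^{|H-\frac12|}(t-r)^{H-\frac12-\frac\alpha2},\tag{8}
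$$
$$
\lim_{s\to0}\big|s^{\frac12-H}k_s-c_H\sigma(T)\big|=0.\tag{9}
$$
*The process $\int_0^tR(t-r)\sigma(r)\,dB^H(r)=\int_0^tk(t,r)\,d\beta(r)$ is continuous in $L^2(\Omega;X)$. It is bounded in $L^2(\Omega;X_\alpha)$ if $\alpha<\min(1,2H)$.*

**Proof.** Let $s=t-r$ and $0<\vartheta<1$. By (5) and (H.2),
$$
\big|R(s-s\vartheta)\sigma(r+s\vartheta)-R(s)\sigma(r)\big|_\alpha\le Cs^{-\alpha/2}(\vartheta^\gamma+\vartheta^{1/2})(1-\vartheta)^{-(1+\alpha)/2}.\tag{10}
$$
The right-hand side is integrable against $\vartheta^{H-3/2}d\vartheta$. Substituting $v=r+s\vartheta$ in (4) and using (3), we obtain (8).

Now take $t=T$ and $\alpha=0$, and let $s\to0$. The left-hand side of (10) tends to $0$ for each $\vartheta$. By dominated convergence, the integral in (4) is $o(s^{H-1/2})$. The remaining term gives (9), by (3).

From (8) we get $\int_0^t|k(t,r)|_\alpha^2\,dr\le Ct^{2H-\alpha}$ when $\alpha<\min(1,2H)$. Finally, $t\mapsto k(t,r)$ is continuous on $(r,T]$ by dominated convergence. By (8), the functions $1_{(0,t)}|k(t,\cdot)|^2$ are bounded in some $L^p$ with $p>1$. Vitali's theorem then gives the mean-square continuity. ∎

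The last lemma gives the lower bound with the constant $\pi/8$. It is an asymptotic analogue of Cartwright's theorem on entire functions that are bounded on a lattice (Boas, 1954, Chapter 10). Its third step is a standard compactness argument of sampling theory.

**Lemma 3.** *Let $0<\rho<\ell$ and $s_j\to0^+$. Let $n_j\in L^1(0,s_j)$ be real-valued, with $\|n_j\|_{L^1}\le\exp\big(\pi\rho^2/(8s_j)\big)$, and set*
$$G_j(z)=\int_0^{s_j}e^{-tz^2}n_j(t)\,dt.$$
*Suppose that the $G_j$ are uniformly bounded on $\frac\pi\ell\mathbb Z$. Then a subsequence converges locally uniformly on $\mathbb C$ to an entire function $G$ with $|G(z)|\le Ce^{\rho|\operatorname{Im}z|}$.*

**Proof.** Put $\kappa_j=\rho^2/(4s_j)$, so that $\|n_j\|_{L^1}\le e^{\pi\kappa_j/2}$. Put $M_j=\max(1,\sup_{\mathbb R}|G_j|)$, which is finite. On the strip $|\operatorname{Im}\theta|<\pi/2$ we have $\operatorname{Re}\cosh\theta>0$, and we define
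$$z_j(\theta)=\frac{2\kappa_j}\rho\,\frac{\sinh\theta}{\sqrt{\cosh\theta}},\qquad\Psi(\theta)=\theta+\tanh\theta.$$
Direct computation gives
$$s_jz_j^2=\kappa_j\Big(\cosh\theta-\frac1{\cosh\theta}\Big),\qquad z_j'=\frac{\kappa_j}\rho\sqrt{\cosh\theta}\;\Psi'.$$
In particular, $z_j$ is an increasing bijection of $\mathbb R$.

**Step 1.** We show that
$$|G_j(z_j(\theta))|\le M_j\,e^{\kappa_j|\operatorname{Im}\Psi(\theta)|}\qquad\text{for }|\operatorname{Im}\theta|<\pi/2.\tag{11}$$
Consider $\Phi=G_j(z_j)\,e^{i\kappa_j\Psi}$ on $0<\operatorname{Im}\theta<\pi/2$. Both $\cosh\theta$ and $1/\cosh\theta$ have positive real part, so
$$|\Phi(\theta)|\le\|n_j\|_{L^1}\exp\Big(\kappa_j\operatorname{Re}\frac{1+i\sinh\theta}{\cosh\theta}\Big).$$
In this strip $\operatorname{Im}\sinh\theta\ge0$, and hence $|1+i\sinh\theta|\le|1-i\sinh\theta|$. The product of these two moduli is $|\cosh\theta|^2$. So the quotient above has modulus at most $1$, and $\Phi$ is bounded.

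The function $\Phi$ extends continuously to the boundary, except at $i\pi/2$. On the real axis, $|\Phi|\le M_j$. On the line $\operatorname{Im}\theta=\pi/2$, the number $z_j^2$ is purely imaginary and $\tanh\theta$ is real. There we have
$$|\Phi|\le\|n_j\|_{L^1}\,e^{-\pi\kappa_j/2}\le1.$$
The maximum principle for bounded holomorphic functions allows finitely many exceptional boundary points, so $|\Phi|\le M_j$. This is (11) in the upper half of the strip. The lower half follows by complex conjugation.

**Step 2.** We show that, for every real sequence $(x_j)$,
$$M_j^{-1}|G_j(x_j+\zeta)|\le e^{\rho|\operatorname{Im}\zeta|+o(1)}\quad\text{locally uniformly in }\zeta\in\mathbb C.\tag{12}$$
Write $x_j=z_j(\theta_j)$ with $\theta_j$ real, and let $\eta_j=1/z_j'(\theta_j)$. Then $0<\eta_j\le\rho/\kappa_j\to0$.

The functions $z_j''/z_j'$ and $\Psi''$ do not depend on $j$, and they are bounded on $|\operatorname{Im}\theta|\le\pi/4$. Hence, locally uniformly in $\zeta$,
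$$z_j(\theta_j+\eta_j\zeta)=x_j+\zeta+o(1),\qquad \kappa_j\operatorname{Im}\Psi(\theta_j+\eta_j\zeta)=\frac{\rho\operatorname{Im}\zeta}{\sqrt{\cosh\theta_j}}+O(\kappa_j^{-1}).$$
By Rouché's theorem, $x_j+\zeta=z_j(\theta_j+\eta_j\zeta')$ for some $\zeta'=\zeta+o(1)$, again locally uniformly. Now (12) follows from (11).

**Step 3.** We show that $(M_j)$ is bounded. Otherwise, pass to a subsequence with $M_j\to\infty$, and choose real $x_j$ with $|G_j(x_j)|\ge M_j/2$. We may assume that $x_j$ converges modulo $\pi/\ell$. By (12) and Montel's theorem, we may also assume that $G_j(x_j+\cdot)/M_j$ converges locally uniformly to an entire function $F$.

Then $|F(0)|\ge1/2$ and $|F(\zeta)|\le e^{\rho|\operatorname{Im}\zeta|}$. Since the $G_j$ are uniformly bounded on the lattice, $F$ vanishes on $x_0+\frac\pi\ell\mathbb Z$ for some real $x_0$.

The entire function $F(\zeta)/\sin(\ell(\zeta-x_0))$ is $O(e^{-(\ell-\rho)|\operatorname{Im}\zeta|})$ for $|\operatorname{Im}\zeta|\ge1$. It is also uniformly bounded on the vertical lines midway between the zeros of the sine. By the maximum principle and Liouville's theorem, it is zero. This contradicts $F(0)\ne0$.

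So $(M_j)$ is bounded, and (12) with $x_j=0$ gives the conclusion. ∎

## 3. Main Results

We begin with the deterministic result. For $\varepsilon>0$ define
$$\Pi(s,\varepsilon)=\varepsilon(\varepsilon+W_sW_s^*)^{-1},\qquad V_*(s,\varepsilon)=-W_s^*(\varepsilon+W_sW_s^*)^{-1}.$$
Then $0\le\Pi\le I$ and $I+W_sV_*=\Pi$. Completing the square gives, for $h\in X$ and $v\in\mathcal U_s$,
$$
\|h+W_sv\|^2+\varepsilon\|v\|^2=\langle\Pi h,h\rangle+\|h+W_sv-\Pi h\|^2+\varepsilon\|v-V_*h\|^2.\tag{13}
$$

**Theorem 4.** *Assume (H.1).*

*(i) For all $a>0$ and $h\in X$,*
$$\lim_{s\to0}\ \min\big\{\|W_sv-h\|:\ v\in\mathcal U_s,\ \|v\|\le e^{a/s}\big\}=\|P_\rho h\|,\qquad\text{where }\rho=\sqrt{8a/\pi}.$$

*(ii) If $s\to0$ and $s\log(1/\varepsilon)\to t\in(0,\infty)$, then $\Pi(s,\varepsilon)\to P_{2\sqrt{t/\pi}}$ strongly.*

To restate (i) as a cost, let $\mathcal C(s,h,\eta)=\inf\{\|v\|:\|W_sv-h\|\le\eta\}$. Let $d$ be the essential supremum of $d_\omega$ on $\{h\neq0\}$, and suppose $d>0$. Since $P_\rho h=0$ exactly when $\rho\ge d$, part (i) gives
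$$\lim_{\eta\to0}\liminf_{s\to0}\,s\log\mathcal C(s,h,\eta)=\lim_{\eta\to0}\limsup_{s\to0}\,s\log\mathcal C(s,h,\eta)=\frac\pi8\,d^2.$$

**Proof.** Both bounds pass through the wave equation, in the spirit of the transmutation method of Miller (2004). The proof has five steps.

**Step 1. Removal of the memory.** Let $a'<a<a''$. By (6), for small $s$ the image under $W_s$ of the ball of radius $e^{a/s}$ lies between the images under $W_s^0$ of the balls of radii $e^{a'/s}$ and $e^{a''/s}$. Since $\|P_\rho h\|$ is continuous in $\rho$, it suffices to prove (i) for $W_s^0$.

**Step 2. A heat control that imitates a wave.** Fix $r\in(0,\rho)$. For small $s$, put $s'=s-s^2$ and $\kappa=r^2/(4s')\ge1$. For $\lambda\ge0$ and $0<c\le\pi/2$, define
$$
m_s(\lambda)=\frac{\Gamma(3/2)}{2\pi i\sqrt\kappa}\int_{\operatorname{Re}\zeta=c}\exp\Big(\kappa\zeta-\frac{s'\lambda}{\sin\zeta}\Big)\frac{d\zeta}{(\sin\zeta)^{3/2}}.\tag{14}
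$$
For $\zeta=c+i\vartheta$ we have $\operatorname{Re}\sin\zeta>0$ and
$$|\sin\zeta|^2=\sin^2c+\sinh^2\vartheta\ge(2/\pi)^2|\zeta|^2.$$
With the principal branch, the integrand is holomorphic and decays exponentially in $\vartheta$. So (14) does not depend on $c$. We evaluate it on two lines.

First take $c=1/\kappa$, and write $\zeta=z/\kappa$ and $z_\kappa=\kappa\sin(z/\kappa)$. Then
$$m_s(\lambda)=\frac{\Gamma(3/2)}{2\pi i}\int_{\operatorname{Re}z=1}\exp\Big(z-\frac{r^2\lambda}{4z_\kappa}\Big)z_\kappa^{-3/2}\,dz.$$
The integrand is bounded by $C|z|^{-3/2}$. Hence $|m_s(\lambda)|\le C$, uniformly in $s$ and $\lambda\ge0$.

As $s\to0$ we have $z_\kappa\to z$. Dominated convergence and the formula $\frac1{2\pi i}\int_{\operatorname{Re}z=1}e^zz^{-p}dz=1/\Gamma(p)$ give
$$\lim_{s\to0}m_s(\lambda)=\sum_{n\ge0}\frac{\Gamma(3/2)\,(-r^2\lambda/4)^n}{n!\,\Gamma(n+3/2)}=\frac{\sin(r\sqrt\lambda)}{r\sqrt\lambda}.$$

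Next take $c=\pi/2$, where $\sin\zeta=\cosh\vartheta$. Then
$$m_s(\lambda)=\frac{\Gamma(3/2)\,e^{\pi\kappa/2}}{2\pi\sqrt\kappa}\int_{\mathbb R}e^{-\lambda s'/\cosh\vartheta}\,\frac{\cos(\kappa\vartheta)}{(\cosh\vartheta)^{3/2}}\,d\vartheta.$$
So $m_s$ is the Laplace transform of a real measure on $(0,s']$, of total variation at most $Ce^{\pi\kappa/2}$.

Let $\nu_s$ be the convolution of this measure with $s^{-2}1_{(0,s^2)}$. It is a function supported in $[0,s]$. Since $\pi r^2/8<a$,
$$\|\nu_s\|_\infty\le Cs^{-2}\exp\Big(\frac{\pi r^2}{8s'}\Big)=o(e^{a/s}).$$
Its Laplace transform is $m_s(\lambda)(1-e^{-s^2\lambda})/(s^2\lambda)$. This is uniformly bounded on $[0,\infty)$ and has the same pointwise limit as $m_s$. By the spectral theorem,
$$W_s^0(\nu_sv_0)\longrightarrow\frac{\sin(r\Lambda)}{r\Lambda}Lv_0\quad\text{in }X,\qquad\text{for every }v_0\in U.$$

**Step 3. The upper bound.** Let $\mathcal V$ be the linear span of these limits, for $0<r<\rho$ and $v_0\in U$. By Step 2, each element of $\mathcal V$ is a limit of states $W_s^0v_s$ with $\|v_s\|\le e^{a/s}$.

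Let $h_0\perp\mathcal V$. The function $w(r)=\frac{\sin(r\Lambda)}{\Lambda}h_0$ is odd in $r$, solves the wave equation, and vanishes on $(-\rho,\rho)\times\omega$. By (F2), $h_0=\partial_rw(0)$ vanishes on $\{d_\omega<\rho\}$.

Hence the closure of $\mathcal V$ contains $(I-P_\rho)h$. The upper limit in (i) is therefore at most $\|P_\rho h\|$.

**Step 4. The lower bound.** Let $s_j\to0$, and let $v_j$ be minimizers in (i). The states $y_j=W_{s_j}^0v_j$ satisfy $\|y_j-h\|\le\|h\|$. So we may assume that $y_j\rightharpoonup y$ weakly in $X$. It suffices to prove that $P_\rho y=0$, because then
$$\liminf\|y_j-h\|\ge\|y-h\|\ge\|P_\rho h\|.$$

Take a nonzero $\psi\in C_c^\infty(\{d_\omega>\rho\})$, and choose $\rho<\rho'<\ell<\min_{\operatorname{supp}\psi}d_\omega$. Set
$$w_j(t,r)=\Big\langle\int_0^tS(t-t')Lv_j(s_j-t')\,dt',\ \cos(r\Lambda)\psi\Big\rangle.$$
This function is smooth and even in $r$, and it vanishes at $t=0$. By (F1), the control term drops out of its time derivative when $|r|\le\ell$. Hence $\partial_tw_j=\partial_r^2w_j$ for $|r|\le\ell$.

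Put $n_j(t)=\partial_rw_j(s_j-t,\ell)$. For large $j$,
$$\|n_j\|_{L^1}\le C\|\Lambda\psi\|\,e^{a/s_j}\le\exp\big(\pi\rho'^2/(8s_j)\big).$$
Let $G_j$ be as in Lemma 3.

For $z\in\frac\pi\ell\mathbb Z$, consider $c_j(t)=\int_0^\ell w_j(t,r)\cos(z(\ell-r))\,dr$. Two integrations by parts give $c_j'=-z^2c_j+\partial_rw_j(\cdot,\ell)$. Solving this equation up to time $s_j$, we find
$$
G_j(z)=\int_0^\ell\langle y_j,\cos(r\Lambda)\psi\rangle\cos(z(\ell-r))\,dr,\qquad z\in\tfrac\pi\ell\mathbb Z.\tag{15}
$$
These values are uniformly bounded. By Lemma 3, a subsequence of $(G_j)$ converges to an entire function $G$ with $|G(z)|\le Ce^{\rho'|\operatorname{Im}z|}$. By the Paley–Wiener–Schwartz theorem, $G$ is the Fourier transform of a distribution supported in $[-\rho',\rho']$.

Passing to the limit in (15), we see that this distribution has the same Fourier coefficients on $\mathbb R/2\ell\mathbb Z$ as the continuous function
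$$r\mapsto\tfrac12\big\langle y,\cos((\ell-|r|)\Lambda)\psi\big\rangle,\qquad|r|\le\ell.$$
This function therefore vanishes for $\rho'<|r|\le\ell$. Taking $r=\ell$ gives $\langle y,\psi\rangle=0$. Hence $P_\rho y=0$, and (i) is proved.

**Step 5. Proof of (ii).** By (13), $\langle\Pi h,h\rangle$ is the minimum of $\|h+W_sv\|^2+\varepsilon\|v\|^2$.

If $0<a<t/2$, then $\varepsilon e^{2a/s}\to0$. So (i) gives
$$\limsup\langle\Pi h,h\rangle\le\|P_{\sqrt{8a/\pi}}\,h\|^2.$$
If $a>t/2$, the minimizer eventually satisfies $\|V_*h\|\le\varepsilon^{-1/2}\|h\|\le e^{a/s}$. So (i) gives
$$\liminf\langle\Pi h,h\rangle\ge\|P_{\sqrt{8a/\pi}}\,h\|^2.$$
Let $a\to t/2$ and polarize. We find that $\Pi$ converges weakly to $P=P_{2\sqrt{t/\pi}}$. Since $\|\Pi h\|^2\le\langle\Pi h,h\rangle\to\|Ph\|^2$, the convergence is strong. ∎

We now turn to system (1), with a deterministic target $x_1$. We assume the following.

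- **(H.3)** The delays $\tau_1,\tau_2:[0,T]\to[\tau_0,\tau]$ are continuous, and $\tau_0>0$.
- **(H.4)** The maps $f,g:[0,T]\times X\to X$ are continuous. They are Lipschitz in the second variable, uniformly in time.
- **(H.5)** $\varphi\in C([-\tau,0];X)$. For some $\alpha$ with $H<\alpha<\min(1,2H)$, the target $x_1$ and all values of $\varphi$ lie in $X_\alpha$, and $\|g(t,x)\|_\alpha\le C(1+\|x\|_\alpha)$ for $x\in X_\alpha$.

**Definition 5.** A control $u$ is *admissible* if it is $U$-valued, progressively measurable, and has finite energy $\mathbb E\int_0^T\|u\|^2dt$. A *mild solution* of (1) is an adapted process $x\in C([-\tau,T];L^2(\Omega;X))$ that equals $\varphi$ on $[-\tau,0]$ and satisfies, almost surely for each $t\in[0,T]$,
$$
\begin{aligned}
x(t)={}&R(t)\big[\varphi(0)+g(0,\varphi(-\tau_1(0)))\big]-g\big(t,x(t-\tau_1(t))\big)\\
&+\int_0^tR(t-r)\big[Lu(r)+f\big(r,x(r-\tau_2(r))\big)\big]dr+\int_0^tk(t,r)\,d\beta(r).
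\end{aligned}\tag{16}
$$

By (H.3), the right-hand side involves $x$ only up to time $t-\tau_0$. So, by Lemma 2 and (H.4), formula (16) defines a unique mild solution $x^u$ on successive intervals of length $\tau_0$. The same induction, with (5) and (H.5), shows that $x^u(t)\in L^2(\Omega;X_\alpha)$ for every $t$.

**Definition 6.** The *optimal error at energy $\mathcal E$* is
$$\operatorname{err}(\mathcal E)=\inf\Big\{\mathbb E\|x^u(T)-x_1\|^2:\ u\text{ admissible},\ \mathbb E\int_0^T\|u\|^2dt\le\mathcal E\Big\}.$$

**Theorem 7.** *Let $H\in(0,1)$, and assume (H.1)–(H.5). Put $q(\xi)=\sum_n(\sigma(T)e_n)(\xi)^2$. Then*
$$
\lim_{\mathcal E\to\infty}(\log\mathcal E)^{2H}\operatorname{err}(\mathcal E)=\Theta:=C_H\int_{\mathcal O}d_\omega(\xi)^{4H}q(\xi)\,d\xi,\tag{17}
$$
*where*
$$C_H=\Big(\frac\pi4\Big)^{2H}\frac{\Gamma(\frac32-H)}{\Gamma(H+\frac12)\,\Gamma(2-2H)}.$$
*Moreover, let $u_N$ be admissible controls of energy at most $e^N$ such that $N^{2H}\mathbb E\|x^{u_N}(T)-x_1\|^2\to\Theta$ as $N\to\infty$. Then*
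$$
\mathbb E\Big\|x^{u_N}(T)-x_1-\int_0^T\Sigma_N(T-r)\,d\beta(r)\Big\|^2=o(N^{-2H}),\tag{18}
$$
*where $\Sigma_N(s)=c_Hs^{H-1/2}P_{2\sqrt{Ns/\pi}}\,\sigma(T)$.*

In words, the optimal error at a point $\xi$ is, to leading order, the unpredictable part of the noise received there during the last $\pi d_\omega(\xi)^2/(4\log\mathcal E)$ units of time.

**Proof.** Write $N=\log\mathcal E$. Fix $0<\delta\le\min(\tau_0,T/2)$ such that $\|J_s^{-1}\|\le2$ for $s\le\delta$, and put $T_0=T-\delta$. Let $\varepsilon=\varepsilon(N)$ be any function with $\log(1/\varepsilon)/N\to1$. Using the Hilbert–Schmidt inner product, set
$$\mathcal I(\varepsilon)=\int_0^\delta\langle\Pi(s,\varepsilon)k_s,k_s\rangle\,ds.$$

**Step 1. Early disturbances are negligible.** Fix $t_0>\max\big(4(C_0+1),\frac\pi4\sup d_\omega^2\big)$. We claim that, for large $N$,
$$\langle\Pi(s,\varepsilon)h,h\rangle\le CN^{-2\alpha}\|h\|_\alpha^2\qquad\text{for }t_0/N\le s\le\delta\text{ and }h\in X_\alpha.\tag{19}$$
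Let $s_0=t_0/N$, and let $h'$ be the spectral projection of $h$ on the eigenvalues of $-A$ that are at most $s_0^{-2}$. Then $\|h-h'\|\le s_0^\alpha\|h\|_\alpha$. Also $h'=S(s_0)z$ with $\|z\|\le e^{1/s_0}\|h\|$.

By (F3) and (6), there is $v\in\mathcal U_{s_0}\subset\mathcal U_s$ such that
$$W_sv=-h',\qquad\|v\|\le2C_0e^{(C_0+1)/s_0}\|h\|\le2C_0e^{N/4}\|h\|.$$
Inserting this $v$ in (13) proves (19).

**Step 2. The contribution of late noise.** We show that
$$
N^{2H}\mathcal I(\varepsilon)\to\Theta,\qquad N^{2H}\int_0^\delta|\Pi(s,\varepsilon)k_s-\Sigma_N(s)|^2ds\to0.\tag{20}
$$
For $s\ge t_0/N$ we have $\Sigma_N(s)=0$ and $|\Pi k_s|^2\le\langle\Pi k_s,k_s\rangle$. By (19) and Lemma 2, this range contributes to each integral at most
$$CN^{-2\alpha}\int_0^\delta|k_s|_\alpha^2\,ds=o(N^{-2H}).$$

In the remaining range put $s=t/N$, with $0<t<t_0$. By (8), $N^{H-1/2}|k_{t/N}|\le Ct^{H-1/2}$. By (9), $N^{H-1/2}k_{t/N}\to c_Ht^{H-1/2}\sigma(T)$. Theorem 4(ii) then gives
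$$N^{H-\frac12}\,\Pi(t/N,\varepsilon)\,k_{t/N}\longrightarrow c_Ht^{H-\frac12}P_{2\sqrt{t/\pi}}\,\sigma(T)=N^{H-\frac12}\Sigma_N(t/N)$$
in Hilbert–Schmidt norm. Dominated convergence yields the second limit in (20). It also yields
$$N^{2H}\mathcal I(\varepsilon)\to c_H^2\int_{\mathcal O}q(\xi)\int_0^{\pi d_\omega(\xi)^2/4}t^{2H-1}dt\,d\xi=\Theta.$$

**Step 3. Decomposition of an adapted control.** We use martingale representation, as Mahmudov (2001) did for Brownian noise. Let $u$ be admissible, and let $\bar u=u(T-\cdot)|_{(0,\delta)}\in L^2(\Omega;\mathcal U_\delta)$. Itô's representation theorem gives
$$\bar u=\bar u_0+\int_{T_0}^TV(T-r)\,d\beta(r).$$
Here $\bar u_0$ is $\mathcal F_{T_0}$-measurable, and $V(T-\cdot)$ is a square integrable predictable process of Hilbert–Schmidt operators from $Y$ to $\mathcal U_\delta$.

Since $u$ is adapted, $1_{(s,\delta)}\bar u$ is $\mathcal F_{T-s}$-measurable for each $s$. Hence $1_{(s,\delta)}V(s')=0$ for a.e. $s'<s$. Taking $s$ rational, we see that $V(s)$ has its range in $\mathcal U_s$ for a.e. $s$, almost surely. Conversely, any square integrable pair $(\bar u_0,V)$ with these properties defines an admissible control on $[T_0,T]$.

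Since $\delta\le\tau_0$, the nonlinear terms in (16) at $t=T$ involve the solution only up to time $T_0$. Therefore
$$
x^u(T)-x_1=\big(\Xi^u+W_\delta\bar u_0\big)+\int_{T_0}^T\big(k_{T-r}+W_{T-r}V(T-r)\big)\,d\beta(r),\tag{21}
$$
where $\Xi^u$ is $\mathcal F_{T_0}$-measurable and depends on the control only through $u|_{[0,T_0]}$. If $u$ vanishes on $[0,T_0]$, then $\Xi^u$ equals
$$\Xi^0=\mathbb E[x^0(T)\mid\mathcal F_{T_0}]-x_1\in L^2(\Omega;X_\alpha).$$

**Step 4. The lower bound.** Apply the Itô isometry to (21) and to $\bar u$. Then apply (13) with $h=k_se_n$ and $v=V(s)e_n$, sum over $n$, and integrate. We obtain
$$
\begin{aligned}
\mathbb E\|x^u(T)-x_1\|^2&+\varepsilon\,\mathbb E\int_0^T\|u\|^2dt\\
&\ge\mathcal I(\varepsilon)+\mathbb E\|\Xi^u+W_\delta\bar u_0\|^2+\mathbb E\int_0^\delta|k_s+W_sV(s)-\Pi(s,\varepsilon)k_s|^2ds\\
&=\mathcal I(\varepsilon)+\mathbb E\Big\|x^u(T)-x_1-\int_{T_0}^T\Pi(T-r,\varepsilon)k_{T-r}\,d\beta(r)\Big\|^2.
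\end{aligned}\tag{22}
$$
Choose $\varepsilon=N^{-2}e^{-N}$. For controls of energy at most $e^N$, the energy term is at most $N^{-2}=o(N^{-2H})$. By (20),
$$\liminf N^{2H}\operatorname{err}(e^N)\ge\Theta.$$
For the controls $u_N$ of the statement, the last expectation in (22) must be $o(N^{-2H})$. Together with the second limit in (20), this gives (18).

**Step 5. The upper bound.** Choose $\varepsilon=e^{-N}$. Let $u=0$ on $[0,T_0]$, and define $u$ on $[T_0,T]$ by
$$\bar u_0=V_*(\delta,\varepsilon)\Xi^0,\qquad V(s)=V_*(s,\varepsilon)k_s.$$
This control is admissible by Step 3. By (21), (13), (19) and (20),
$$\mathbb E\|x^u(T)-x_1\|^2+e^{-N}\mathbb E\int_0^T\|u\|^2dt=\mathbb E\langle\Pi(\delta,\varepsilon)\Xi^0,\Xi^0\rangle+\mathcal I(\varepsilon)=(\Theta+o(1))N^{-2H}.$$
For large $N$ the right-hand side is less than $1$, so the energy of $u$ is less than $e^N$. Hence $\limsup N^{2H}\operatorname{err}(e^N)\le\Theta$, which proves (17). ∎

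The leading term in (17) is entirely due to adaptedness. If anticipation is allowed, take $u=0$ on $[0,T_0]$ and $\bar u=V_*(\delta,e^{-N})(x^0(T)-x_1)$. By (13) and (19), this control has energy at most $e^N$ for large $N$, and its error is $O(N^{-2\alpha})=o(N^{-2H})$.

## 4. Example

We take the equation proposed by Boufoussi and Mouchtabih (2018), with constant delays $\tau_1,\tau_2>0$ and with the control restricted to $\omega=(\xi_1,\xi_2)\subset(0,\pi)$:
$$
\begin{cases}
\partial_ty=\partial_\xi^2y+\displaystyle\int_0^tb(t-r)\,\partial_\xi^2y(r,\xi)\,dr+\hat f\big(t,x(t-\tau_2,\xi)\big)+1_\omega u+\dot\beta^H(t),\\[2mm]
y(t,\xi)=x(t,\xi)+\hat g\big(t,x(t-\tau_1,\xi)\big),\qquad y(t,0)=y(t,\pi)=0,\\[1mm]
x=\varphi\ \text{ on }[-\tau,0]\times(0,\pi).
\end{cases}
$$
Here $\beta^H$ is a scalar fBm and $\tau=\max(\tau_1,\tau_2)$. We suppose that:

1. $b\in C^1([0,T])$;
2. $\hat f$ and $\hat g$ are continuous and uniformly Lipschitz in their second variable, with arbitrary constants, and $\hat g(t,0)=0$;
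3. $\varphi\in C([-\tau,0];H_0^1(0,\pi))$ and $x_1\in H_0^1(0,\pi)$.

Take $Y=\mathbb R$, and let $\sigma(t)$ map $1$ to the constant function $1$. This function does not belong to $D(A)$. Let $f$ and $g$ be the superposition operators defined by $\hat f$ and $\hat g$. Hypotheses (H.1)–(H.4) are immediate.

For (H.5), note that $g(t,\cdot)$ is Lipschitz on $X$, and that $\|g(t,z)\|_1\le C\|z\|_1$ on $X_1=H_0^1$. Hence, for $x\in X$, $z\in X_1$ and $\eta>0$,
$$\|g(t,x)-g(t,z)\|+\eta\|g(t,z)\|_1\le C\big(\|x-z\|+\eta\|z\|_1\big).$$
Take the infimum over $z$ and use $X_\alpha=(X,X_1)_{\alpha,2}$. This gives $\|g(t,x)\|_\alpha\le C\|x\|_\alpha$ for every $\alpha\in(0,1)$.

Theorem 7 therefore applies, with $q\equiv1$. If $\omega\ne(0,\pi)$, then
$$\operatorname{err}(\mathcal E)\sim C_H\,\frac{\xi_1^{4H+1}+(\pi-\xi_2)^{4H+1}}{4H+1}\,(\log\mathcal E)^{-2H}.$$
For instance, $C_{1/2}=\pi/4$ and $C_{1/4}=\Gamma(5/4)/\Gamma(3/4)$. The leading term does not depend on the memory, the nonlinearities, the delays or the data. Among control intervals of a given length, it is smallest for the centred one.

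## 5. References

Ahmed, H. M., 2015. Controllability of impulsive neutral stochastic differential equations with fractional Brownian motion. IMA J. Math. Control Inform. 32, 781–794.

Boas, R. P., 1954. Entire Functions. Academic Press, New York.

Boufoussi, B., Mouchtabih, S., 2018. Controllability of neutral stochastic functional integro-differential equations driven by fractional Brownian motion with Hurst parameter lesser than 1/2. arXiv preprint, September 2018.

Boulard, V., Hayat, A., Trélat, E., 2026. Optimal geometric barriers for weighted observability of heat semigroups on metric measure spaces. arXiv:2607.13279.

Dardé, J., Ervedoza, S., 2019. On the cost of observability in small times for the one-dimensional heat equation. Anal. PDE 12, 1455–1488.

Fernández-Cara, E., Zuazua, E., 2000. The cost of approximate controllability for heat equations: the linear case. Adv. Differential Equations 5, 465–514.

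Fursikov, A. V., Imanuvilov, O. Yu., 1996. Controllability of Evolution Equations. Lecture Notes Series 34, Seoul National University.

Glass, O., 2026. On the cost of reaching an attainable state for the boundary-controlled 1-D heat equation. arXiv:2609.08842.

Grimmer, R. C., 1982. Resolvent operators for integral equations in a Banach space. Trans. Amer. Math. Soc. 273, 333–349.

Halanay, A., Pandolfi, L., 2015. Approximate controllability and lack of controllability to zero of the heat equation with memory. J. Math. Anal. Appl. 425, 194–211.

Lakhel, E. H., 2016. Controllability of neutral stochastic functional integro-differential equations driven by fractional Brownian motion. Stoch. Anal. Appl. 34, 427–440.

Laurent, C., Léautaud, M., 2021. Observability of the heat equation, geometric constants in control theory, and a conjecture of Luc Miller. Anal. PDE 14, 355–423.

Laurent, C., Léautaud, M., 2023. Lectures on unique continuation for waves. arXiv:2307.02155.

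Mahmudov, N. I., 2001. Controllability of linear stochastic systems in Hilbert spaces. J. Math. Anal. Appl. 259, 64–82.

Miller, L., 2004. Geometric bounds on the growth rate of null-controllability cost for the heat equation in small time. J. Differential Equations 204, 202–226.

Miller, L., 2010. A direct Lebeau–Robbiano strategy for the observability of heat-like semigroups. Discrete Contin. Dyn. Syst. Ser. B 14, 1465–1485.

Norros, I., Valkeila, E., Virtamo, J., 1999. An elementary approach to a Girsanov formula and other analytical results on fractional Brownian motions. Bernoulli 5, 571–587.

Nualart, D., 2006. The Malliavin Calculus and Related Topics, second edition. Springer, Berlin.

Phung, K. D., 2004. Note on the cost of the approximate controllability for the heat equation with potential. J. Math. Anal. Appl. 295, 527–538.

Prüss, J., 1993. Evolutionary Integral Equations and Applications. Birkhäuser, Basel.

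Tataru, D., 1995. Unique continuation for solutions to PDE's; between Hörmander's theorem and Holmgren's theorem. Comm. Partial Differential Equations 20, 855–884.

Taylor, M. E., 2011. Partial Differential Equations I, second edition. Springer, New York.

Wang, G., Zhang, Y., Zuazua, E., 2022. Flow decomposition for heat equations with memory. J. Math. Pures Appl. 158, 183–215.
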